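# A Converse of the Local Min-Orthogonal Principle for Degenerate Saddle Points of Finite Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local min-orthogonal principle was introduced to reach saddle points that are not of minimax type. We study which ones it reaches. Let $u^*$ be a critical point of a sufficiently smooth functional $J$ on a Hilbert space. Suppose that $J''(u^*)$ is Fredholm with finite Morse index, that $J''(u^*)u^*\ne0$, and that $\|J'(u)\|\ge c\|u-u^*\|^r$ near $u^*$. Suppose also that $u^*$ persists under an open set of small forcing terms, as it does whenever one of its critical groups is nonzero. We construct a finite dimensional support $L$, depending on $u^*$, and continuous $L$-$\perp$ selections along which $u^*$ is a *nondegenerate* minimum. This covers monkey saddles. The selections satisfy Morse inequalities, and the min-orthogonal algorithm with exact inner solves converges locally at a linear rate. For analytic functionals satisfying a rank condition on the third derivative, persistence is also necessary. In particular, an isolated nonzero solution of a subcritical Dirichlet problem $\Delta u+f(u)=0$, with $f$ a polynomial of degree at least two, is min-orthogonal if and only if it is persistent.

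**Keywords.** Degenerate saddle point, Monkey saddle, Local orthogonal selection, Critical groups, Linear convergence

**AMS(MOS) subject classifications.** 58E05, 58K05, 35J20, 65J15

## 1 Introduction

Let $H$ be an infinite dimensional real Hilbert space and $J:H\to\mathbb R$ a smooth functional with gradient $J'$ and Hessian $J''$. For a finite dimensional subspace $L$, called a *support*, let $S_{L^\perp}$ be the unit sphere of $L^\perp$ and put $\{L,v\}=L+\mathbb Rv$. The *$L$-$\perp$ points* over $v\in S_{L^\perp}$ are the elements of
$$P(v)=\{u\in\{L,v\}:J'(u)\perp\{L,v\}\}.$$
An *$L$-$\perp$ selection* is a map $p$, possibly defined only locally, with $p(v)\in P(v)$. We write $Q''$ for the Hessian of the restriction of $J$ to $\{L,v\}$.

In the local minimax method of Li and Zhou [10], $p(v)$ is a local maximum point on $\{L,v\}$, and saddle points are found by minimizing $J\circ p$. Zhou [15] dropped the maximization and kept only the orthogonality, with the aim of covering non-minimax points such as monkey saddles. His local min-orthogonal principle asserts that a local minimum point $v^*$ of $J\circ p$, with $p$ continuous and $p(v^*)\notin L$, gives a critical point $p(v^*)$. See [3, 9] for later developments. Here we are concerned with the opposite implication.

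**Definition 1.1.** A critical point $u^*$ is *min-orthogonal* if there are a finite dimensional support $L\not\ni u^*$, a point $v^*\in S_{L^\perp}$ and an $L$-$\perp$ selection $p$, continuous near $v^*$, such that $p(v^*)=u^*$ and $v^*$ is a local minimum point of $J\circ p$.

The closest earlier converse known to us is due to Chen, Liu, Xie and Yi. It extends their result [4] for $L=\{0\}$.

**Theorem 1.1** ([5, Theorem 2.7]). *Suppose that $J\in C^2$ has exactly one critical point on each half space $L+(0,\infty)v$, and that $Q''$ is negative definite there. Suppose that the set $\mathcal M$ of these points is bounded away from $L$ and that $J$ is bounded below on it. Then every nondegenerate critical point outside $L$ of Morse index $\dim L+1$ is a strict local minimum point of $J$ on $\mathcal M$.*

For degenerate points, [15] gives one planar example, and [12] proves convergence of a different method near Morse–Bott manifolds. Neither treats a monkey saddle. Two questions remain.

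(1) Which degenerate saddle points are min-orthogonal? The test for continuity of $p$ in [15] is $\det Q''\neq0$, and no support that makes a monkey saddle a minimum can pass it (Remark 3.1). On the two dimensional kernel, identified with $\mathbb C$, the orthogonality condition has roughly the form $3\bar x^2=\beta$, where $\beta$ is quadratic in $v-v^*$. If $\beta$ winds once around $0$ along a loop, no root is continuous.

(2) Remark 3.1 of [15] observes that the instability index is lost at such points. Can it be recovered, and does the algorithm converge to these points at a useful rate?

The answers depend on the following property.

**Definition 1.2.** A critical point $u^*$ is *persistent* if there is a nonempty open set of $\zeta\in H$ for each of which the equation $J'(u)=\varepsilon\zeta$ has solutions $u_\varepsilon$ for all small $\varepsilon>0$, with $u_\varepsilon\to u^*$.

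Put $A=J''(u^*)$, $K=\ker A$ and $\nu=\dim K$. We use these hypotheses.

- **(H1)** $A$ is Fredholm and has finite Morse index $\mu$.
- **(H2)** (Finite type.) For some integer $r\ge2$, $J$ is $C^{r+2}$ and $\|J'(u)\|\ge c\|u-u^*\|^r$ near $u^*$.
- **(H3)** $Au^*\ne0$.
- **(H4)** $J$ is analytic near $u^*$, and $aA+J'''(u^*)[e,\cdot]$ has infinite rank for all $a\in\mathbb R$ and $e\in K\setminus\{0\}$.

Given (H1), condition (H2) holds at every isolated critical point of an analytic functional. Condition (H3) can always be arranged by moving the origin.

Under (H1)–(H3), every persistent point is min-orthogonal, with a nondegenerate minimum (Theorem 3.1). This includes all such points with a nonzero critical group. Under (H1), (H2) and (H4), every min-orthogonal point is persistent (Theorem 4.1). Together these results classify the isolated min-orthogonal solutions of a class of polynomial elliptic problems (Corollary 4.1). Local linear convergence is proved in Theorem 5.1.

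The main idea is to use the position of $L$ inside $\{L,v^*\}$. Tilting $L$ does not change the problem over $v^*$. However, it adds to $\beta$ a positive definite quadratic form times a vector of our choice. A large tilt confines $\beta$ to a narrow cone, and over a suitable cone the gradient can be inverted.

The support we construct depends on $u^*$ and need not be spanned by previously found solutions. Non-isolated critical points are not treated.

## 2 Persistent Critical Points

From now on we assume (H1), (H2) and $J(u^*)=0$. The letters $c,C$ denote positive constants. Let $\Pi$ be the orthogonal projection onto $K$, $|\cdot|$ the norm of $K$ and $S_K$ its unit sphere. If $\nu=0$, then $u^*$ is persistent by the inverse function theorem, so in this section $\nu\ge1$.

The Lyapunov–Schmidt reduction gives a $C^{r+1}$ map $h$ from a neighborhood of $0$ in $K$ into $K^\perp$, with $h(0)=0$ and $Dh(0)=0$, such that $u_x=u^*+x+h(x)$ satisfies $J'(u_x)\in K$. The reduced function $g(x)=J(u_x)$ is $C^{r+2}$, and
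$$J'(u_x)=\nabla g(x),\qquad J''(u_x)(e+Dh(x)e)=D^2g(x)e\in K\quad(e\in K).\tag{2.1}$$
We denote the Taylor coefficients of $h$ at $0$ by $h_\alpha\in K^\perp$.

**Remark 2.1.** If $u=u_x+w\to u^*$ with $w\in K^\perp$, then
$$(I-\Pi)J'(u)=Aw+o(\|w\|),\qquad \Pi J'(u)=\nabla g(x)+O(\|w\|).\tag{2.2}$$
Hence the inequality in (H2) is equivalent to $|\nabla g(x)|\ge c|x|^r$. If $J$ is analytic and $u^*$ is isolated, this holds for some $r$ by Łojasiewicz's inequality [11].

Let $q$ be the Taylor polynomial of $g$ of degree $r+1$. On a small closed ball $B$ about $0$,
$$|\nabla q(x)|\ge c|x|^r,\qquad \nabla g-\nabla q=O(|x|^{r+1}),\qquad D^2g-D^2q=O(|x|^r).\tag{2.3}$$
Put $\theta=1/(2r)$. For $\omega\in S_K$ and $0<\delta<1$, consider the convex set
$$\Gamma(\omega,\delta)=\{b\in K:0<|b|<\delta,\ |b/|b|-\omega|<\delta\}.$$

**Definition 2.1.** A direction $\omega$ is *regular* if, for some $\Gamma=\Gamma(\omega,\delta)$, the set $\{x\in B:\nabla q(x)\in\Gamma\}$ is the disjoint union of $m=m(\omega)\ge0$ open sets $\xi_i(\Gamma)$, where the maps $\xi_i$ are smooth and
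$$\nabla q(\xi_i(b))=b,\qquad\|D\xi_i(b)\|\le|b|^{\theta-1}\quad(b\in\Gamma).\tag{2.4}$$

The next lemma is in the spirit of the Sard theorem for asymptotic critical values in [8]. Its proof uses standard properties of semialgebraic sets and maps [1, 6].

**Lemma 2.1.** *Regular directions are dense in $S_K$.*

**Proof.** Let $\sigma(x)$ be the least singular value of $D^2q(x)$. The set
$$Z=\{x\in B:\sigma(x)\le|\nabla q(x)|^{1-\theta}\}$$
is semialgebraic. We claim that $\nabla q(Z)$ contains no set $\Gamma=\Gamma(\omega,\delta)$.

Otherwise there is a semialgebraic map $\xi:\Gamma\to Z$ with $\nabla q(\xi(b))=b$. It is $C^1$ outside a null set, and there $\|D\xi(b)\|=1/\sigma(\xi(b))\ge|b|^{\theta-1}$. By (2.3), $|\xi(b)|\le C|b|^{1/r}$. Every segment in $\Gamma$ parallel to a coordinate axis splits into a uniformly bounded number of intervals on which the components of $\xi$ are monotone. Fix a closed cube $\mathcal C\subset\Gamma$ and integrate along these segments. For $0<t\le1$ we obtain
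$$ct^{\nu-1+\theta}\le\int_{t\mathcal C}\|D\xi\|\le Ct^{\nu-1+1/r}.$$
This is impossible for small $t$, which proves the claim.

Let $\Sigma$ be the boundary of $\{(\omega,t):t\omega\in\nabla q(Z)\}$ relative to $S_K\times(0,1)$. Then $\dim\Sigma\le\nu-1$. Hence $\overline\Sigma\setminus\Sigma$ has dimension at most $\nu-2$, and is empty if $\nu=1$. So the directions $\omega$ with $(\omega,0)\notin\overline\Sigma$ are dense.

For such $\omega$ and small $\delta$, the connected set $\Gamma=\Gamma(\omega,\delta)$ lies in $\nabla q(Z)$ or is disjoint from it. By the claim it is disjoint. Take also $\delta<\min_{\partial B}|\nabla q|$. Then $\nabla q:B\cap(\nabla q)^{-1}(\Gamma)\to\Gamma$ is a proper local diffeomorphism, hence a finite, possibly empty, covering. The covering is trivial because $\Gamma$ is convex. Its sections avoid $Z$, so they satisfy (2.4). ∎

**Lemma 2.2.** *Let $\omega$ be regular, with $\delta,\Gamma,m,\xi_i$ as above, and let $C_1>0$. For every small $\rho>0$ there is $\tau_0>0$ with the following property. Let $\beta\in\Gamma(\omega,\delta/2)$ with $\tau=|\beta|<\tau_0$, and let $E$ be a $C^1$ map satisfying*
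$$|E(x)|\le C_1(|x|+\sqrt\tau)(|x|^r+\tau),\qquad\|DE(x)\|\le C_1(|x|^r+\tau)\quad(|x|<\rho).\tag{2.5}$$
*Then $\nabla q(x)=\beta+E(x)$ has exactly $m$ solutions with $|x|<\rho$, one in each $\xi_i(\Gamma)$. They satisfy*
$$|x|^r\le C\tau,\quad|\nabla q(x)|\le2\tau,\quad\|D^2q(x)^{-1}\|\le C\tau^{\theta-1},\quad\|D^2q(x)^{-1}DE(x)\|\le\tfrac12,\tag{2.6}$$
*with $C$ independent of $\beta$ and $E$.*

**Proof.** A solution satisfies $c|x|^r\le\tau+C_1(\rho+\sqrt{\tau_0})(|x|^r+\tau)$. Hence $|x|^r\le C\tau$ if $\rho$ and $\tau_0$ are small.

The ball $B_\beta=\{|b-\beta|\le\delta\tau/8\}$ lies in $\Gamma$, and $|\xi_i(b)|^r\le C\tau$ on it. Wherever $|x|^r\le C\tau$, we have $|E|\le C\tau^{1+1/r}$ and $\|DE\|\le C\tau$. So for small $\tau_0$ the solutions are exactly the points $\xi_i(b)$, where $b\in B_\beta$ is a fixed point of
$$b\mapsto\beta+E(\xi_i(b)).$$
This map sends $B_\beta$ into itself, and its Lipschitz constant is at most $C\tau^\theta$ by (2.4). It therefore has exactly one fixed point. The estimates (2.6) follow, since $D^2q(\xi_i(b))^{-1}=D\xi_i(b)$. ∎

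Let $\mathcal D\subset S_K$ be the set of limit points of $\nabla g(x)/|\nabla g(x)|$ as $x\to0$. By (2.3), replacing $g$ by $q$ gives the same set.

**Lemma 2.3.** *The following are equivalent:*

*(i) $u^*$ is persistent;*

*(ii) $\mathcal D$ has nonempty interior in $S_K$;*

*(iii) $m(\omega)\ge1$ for some regular $\omega$.*

**Proof.** Fix $\zeta$, and solve $(I-\Pi)(J'(u^*+x+w)-\varepsilon\zeta)=0$ for $w\in K^\perp$. Near $u^*$, the equation $J'(u)=\varepsilon\zeta$ becomes
$$\nabla g(x)+R(x,\varepsilon)=\varepsilon\Pi\zeta.$$
Here $R$ is $C^2$ and $R(x,0)=0$. Also $\partial_\varepsilon R(0,0)=0$, because $\Pi A=0$. Thus $|R|\le C\varepsilon(|x|+\varepsilon)$ and $\|\partial_xR\|\le C\varepsilon$.

If (i) holds, then for an open set of $\zeta$ there are $x_\varepsilon\to0$ with $\nabla g(x_\varepsilon)=\varepsilon\Pi\zeta+o(\varepsilon)$. This gives (ii).

If (ii) holds, Lemma 2.1 gives a regular $\omega\in\mathcal D$. Then $\nabla q(B)$ meets $\Gamma$, so $m(\omega)\ge1$.

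If (iii) holds, let $\zeta$ be any vector such that $\Pi\zeta\neq0$ has direction within $\delta/2$ of $\omega$. Lemma 2.2, with $\beta=\varepsilon\Pi\zeta$ and $E=\nabla q-\nabla g-R$, gives (i). ∎

Let $C_k(J,u^*)$ be the critical groups over a field. These are the homology groups of the pair $(\{J\le0\},\{J\le0\}\setminus\{u^*\})$. For regular $\omega$, the matrix $D^2q$ is nonsingular on the connected set $\xi_i(\Gamma)$, so it has a constant index $k_i$ there. Put $\kappa_i=\mu+k_i$.

**Lemma 2.4.** *For every regular $\omega$,*
$$\#\{i:\kappa_i=k\}\ge\dim C_k(J,u^*)\ \text{ for all }k,\qquad\sum_{i=1}^m(-1)^{\kappa_i}=\sum_k(-1)^k\dim C_k(J,u^*).\tag{2.7}$$

**Proof.** We use three facts from [2, Chapter I] and [13, Chapter 8].

First, the shifting theorem gives $C_k(J,u^*)\cong C_{k-\mu}(g,0)$.

Second, critical groups are constant along a homotopy for which $0$ is the only critical point in a fixed ball. By (2.3) this applies to $(1-s)g+sq$, so $C_j(g,0)\cong C_j(q,0)$.

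Third, suppose that a smooth function is sufficiently $C^1$-close to $q$ on $B$ and has only nondegenerate critical points there. Then at least $\dim C_j(q,0)$ of them have index $j$, and their signed count is $\sum_j(-1)^j\dim C_j(q,0)$. Apply this to $q(x)-\langle b,x\rangle$ for small $b\in\Gamma$. Its critical points are the $\xi_i(b)$. ∎

**Corollary 2.1.** *Under (H1) and (H2), $u^*$ is persistent in each of the following cases:*

*(a) some critical group of $u^*$ is nonzero;*

*(b) $\nu\le1$;*

*(c) the lowest order nonzero homogeneous part $q_0$ of $q$ has $\det D^2q_0\not\equiv0$.*

**Proof.** In case (a), $m\ge1$ by (2.7). If $\nu=1$, the nonempty set $\mathcal D$ is open in the two point set $S_K$. In case (c), the image of $\nabla q_0$ has nonempty interior, and the direction of each nonzero $\nabla q_0(x)$ belongs to $\mathcal D$. ∎

## 3 A Local Characterization of Persistent Saddle Points

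We first introduce coordinates. Every finite dimensional support $L\not\ni u^*$ is the kernel of a linear form $\ell$ on $V=L+\mathbb Ru^*$ with $\ell(u^*)=1$. Let $Y$ be any closed complement of $V$. For $z\in V$ and $y\in Y$, put
$$\Phi(z,y)=u^*+z+(1+\ell(z))y,\qquad F=J\circ\Phi.\tag{3.1}$$
The map $\Phi$ is a diffeomorphism near $(0,0)$. Let $v(y)$ be the normalized orthogonal projection of $u^*+y$ onto $L^\perp$. Then $y\mapsto v(y)$ is a smooth chart of $S_{L^\perp}$ about $v^*=v(0)$. Since
$$\Phi(z,y)=(1+\ell(z))(u^*+y)+(z-\ell(z)u^*),$$
the map $\Phi(\cdot,y)$ is an affine bijection of $V$ onto $\{L,v(y)\}$. Thus $P(v(y))$ is described by $\partial_zF(z,y)=0$, and $Q''$ is congruent to $\partial_z^2F$.

We shall also need the quadratic map
$$T(y)=\tfrac12\Pi J'''(u^*)[y,y]\in K\qquad(y\in H).$$

**Theorem 3.1.** *Assume (H1)–(H3) and let $u^*$ be persistent. Then there are a support $L\not\ni u^*$ with $\dim L<\mu+\binom{\nu+r}{r}$, a neighborhood $\mathcal U$ of $u^*$, and $m\ge1$ continuous $L$-$\perp$ selections $p_1,\dots,p_m$ on a neighborhood of $v^*$, with the following properties.*

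*(a) $\|p_i(v)-u^*\|\le C\|v-v^*\|^{2/r}$ and $P(v)\cap\mathcal U=\{p_1(v),\dots,p_m(v)\}$. These points are distinct for $v\ne v^*$.*

*(b) For $v\ne v^*$, $Q''$ is nonsingular at $p_i(v)$, with an index $\kappa_i$ independent of $v$. The $\kappa_i$ satisfy (2.7).*

*(c) Each $J\circ p_i$ is $C^2$ and has a local minimum at $v^*$ with coercive Hessian.*

*In particular, $u^*$ is min-orthogonal.*

**Proof.** *Step 1: the support.* Let $H=H^-\oplus K\oplus H^+$ be the spectral decomposition of $A$. Put
$$V=H^-+K+\mathbb Ru^*+\operatorname{span}\{h_\alpha:2\le|\alpha|\le r\},\qquad W=V\cap K^\perp.$$
Then $\dim V\le\mu+\binom{\nu+r}{r}$, $V=K\oplus W$ and $W=H^-\oplus(W\cap H^+)$. The form $\langle A\cdot,\cdot\rangle$ is nondegenerate of index $\mu$ on $W$. Let $Y$ be the orthogonal complement of $W\cap H^+$ in $H^+$ with respect to this form. Then $H=V\oplus Y$, $Y\perp K$, and
$$\langle Az,y\rangle=0,\qquad\langle Ay,y\rangle\ge c\|y\|^2\qquad(z\in V,\ y\in Y).$$

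If $\nu=0$, take any $\ell$ with $\ell(u^*)=1$. The implicit function theorem applied to $\partial_zF=0$ then proves the theorem, with $m=1$ and $\kappa_1=\mu$.

Let $\nu\ge1$. By Lemma 2.3 there is a regular $\omega$ with $m\ge1$. Since $|T(y)|\le C\langle Ay,y\rangle$ on $Y$, we can fix $\Lambda$ so large that
$$\beta(y)=\Lambda\langle Ay,y\rangle\omega-T(y)$$
satisfies, for all small nonzero $y\in Y$,
$$\beta(y)\in\Gamma(\omega,\delta/2),\qquad c\|y\|^2\le|\beta(y)|\le C\|y\|^2.\tag{3.2}$$
By (H3), $u^*\notin K$. So there is a linear form $\ell$ on $V$ with
$$\ell(u^*)=1,\qquad\ell(x)=-\Lambda\langle\omega,x\rangle\quad(x\in K).$$
Put $L=\ker\ell$.

*Step 2: reduction to the kernel.* Write $z=x+w$ with $x\in K$ and $w\in W$. The quadratic part of $F$ is $\frac12\langle Aw,w\rangle+\frac12\langle Ay,y\rangle$. Hence $\partial_wF=0$ has a unique small solution $w(x,y)$. It is $C^{r+1}$, and $w(x,y)=O(|x|^2+\|y\|^2)$. Put
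$$G(x,y)=F(x+w(x,y),y).$$
The first derivatives of $G$ are those of $F$ evaluated at $(x+w(x,y),y)$, so $G$ is $C^{r+2}$. The $L$-$\perp$ points near $u^*$ correspond to the zeros of $\partial_xG$.

Up to an error of order four,
$$G(x,y)=\tfrac12\langle Ay,y\rangle+\ell(x)\langle Ay,y\rangle+\tfrac16\langle J'''(u^*)[x+y,x+y],x+y\rangle.$$
The part of this expression that is linear in $x$ and quadratic in $y$ is $-\langle\beta(y),x\rangle$.

Next consider $y=0$. The Taylor polynomial $h^{(r)}$ of $h$ of degree $r$ takes values in $W$, and $J'(u_x)\perp W$. So $\partial_wF(x+h^{(r)}(x),0)=O(|x|^{r+1})$, which gives $w(x,0)=h(x)+O(|x|^{r+1})$. Since also $J'(u_x)\perp Y$, we obtain
$$G(x,0)-q(x)=O(|x|^{r+2}),\qquad\partial_yG(x,0)=O(|x|^{r+1}).\tag{3.3}$$
These functions are $C^{r+2}$ and $C^{r+1}$, respectively. Thus (3.3) may be differentiated twice, with the loss of one power of $|x|$ each time.

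Now expand $\partial_xG$ and $\partial_x^2G$ in $y$, using the local bound on the fourth derivatives of $G$. We get
$$\partial_xG(x,y)=\nabla q(x)-\beta(y)-E(x,y),$$
where
$$\begin{aligned}|E|&\le C\big(|x|^{r+1}+|x|^r\|y\|+|x|\|y\|^2+\|y\|^3\big)=C(|x|+\|y\|)(|x|^r+\|y\|^2),\\ \|\partial_xE\|&\le C\big(|x|^r+|x|^{r-1}\|y\|+\|y\|^2\big)\le C(|x|^r+\|y\|^2).\end{aligned}\tag{3.4}$$
The last inequality uses $2r-2\ge r$.

*Step 3: the selections.* For $y=0$, (2.3) and (3.4) show that $x=0$ is the only small zero of $\partial_xG$. For small $y\ne0$, Lemma 2.2 applies by (3.2) and (3.4). It gives exactly $m$ zeros $x_i(y)\in\xi_i(\Gamma)$ in a fixed ball $|x|<\rho$, with
$$|x_i(y)|^r\le C\|y\|^2.$$
By (2.6), the symmetric matrices $D^2q-s\,\partial_xE$, $0\le s\le1$, are nonsingular at $(x_i(y),y)$. Therefore $\partial_x^2G$ has index $k_i$ there, and
$$\|(\partial_x^2G)^{-1}\|\le C\|y\|^{2\theta-2}.\tag{3.5}$$

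The implicit function theorem continues this zero locally inside the open set $\xi_i(\Gamma)$. By uniqueness the continuation is $x_i$. So $x_i$ is $C^1$ for $y\ne0$, and it is continuous at $0$ with $x_i(0)=0$. Define
$$p_i(v(y))=\Phi\big(x_i(y)+w(x_i(y),y),y\big).$$
Then (a) holds, with $\mathcal U$ the image under $\Phi$ of a small product neighborhood of the origin.

The matrix $\partial_x^2G$ is the Schur complement of $\partial_w^2F$ in $\partial_z^2F$. Hence for $y\ne0$, $Q''$ is nonsingular of index $\mu+k_i$. Lemma 2.4 now gives (b).

*Step 4: the energy.* Put $\varphi_i(y)=G(x_i(y),y)=J(p_i(v(y)))$. For $y\ne0$,
$$\varphi_i'=\partial_yG,\qquad\varphi_i''=\partial_y^2G-\partial_y\partial_xG\,(\partial_x^2G)^{-1}\,\partial_x\partial_yG,$$
where the right sides are evaluated at $(x_i(y),y)$. By (3.3), at this point
$$\|\partial_x\partial_yG\|\le C(|x_i(y)|^r+\|y\|)\le C\|y\|.$$
With (3.5), this shows that the second term of $\varphi_i''$ is $O(\|y\|^{2\theta})$. As $y\to0$ we thus have $\varphi_i'\to0$ and $\varphi_i''\to\langle A\cdot,\cdot\rangle|_Y$ in norm. By the mean value theorem, $\varphi_i$ is $C^2$ near $0$ and has these limits as its derivatives at $0$. This proves (c). ∎

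**Remark 3.1.** If $\nu\ge1$, then $Q''$ is singular at $u^*$ itself. In general this cannot be avoided. Suppose that, for some support, $Q''$ is nonsingular at $u^*$ and $J\circ p$ has a local minimum at $v^*$. The Morse lemma with parameters then writes $J$ as $J\circ p$ plus a nondegenerate quadratic form on $V$. Consequently $\sum_k\dim C_k(J,u^*)=1$. For a monkey saddle this sum is $2$.

**Remark 3.2.** Part (b) restores an instability index. The numbers $\kappa_i$ are read from finite nonsingular matrices over any $v\ne v^*$ near $v^*$. They lie in $[\mu,\mu+\nu]$ and include every degree in which a critical group is nonzero.

## 4 Necessity of Persistence

We need to differentiate the energy along an arbitrary continuous selection. For analytic functionals this follows from the curve selection lemma. See [14] for related formulas with definable data.

**Lemma 4.1.** *Let $J$ be analytic, and let $z(y)$ be continuous with $\partial_zF(z(y),y)=0$. Then $\varphi(y)=F(z(y),y)$ is $C^1$ and $\varphi'(y)=\partial_yF(z(y),y)$.*

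**Proof.** Fix $y$ and $y_1$. Put $f(z,s)=F(z,y+sy_1)$, $z_0=z(y)$ and $a=\partial_sf(z_0,0)$. For $\epsilon>0$, the set
$$\{(z,s):s>0,\ \partial_zf=0,\ |f(z,s)-f(z_0,0)-as|\ge\epsilon s\}$$
is semianalytic in $V\times\mathbb R$. Suppose that $(z_0,0)$ is in its closure. By the curve selection lemma [11], an analytic arc starting at $(z_0,0)$ lies in this set for small positive parameter values. Along the arc, $s$ is initially increasing and $df=(a+o(1))\,ds$. So $f-f(z_0,0)=as+o(s)$, a contradiction.

Since $z$ is continuous, the derivative of $\varphi$ at $y$ in the direction $y_1$ is therefore $a$. This Gateaux derivative is linear in $y_1$ and norm continuous in $y$, so $\varphi$ is $C^1$. ∎

**Theorem 4.1.** *Assume (H1), (H2) and (H4). If $u^*$ is min-orthogonal, then it is persistent.*

**Proof.** We may assume $\nu\ge1$. Use the coordinates (3.1) for the given support, with $Y=V^\perp$, replacing $v$ by $-v$ if necessary. Write the selection as $u(y)=\Phi(z(y),y)$, and put $\varphi(y)=J(u(y))$ and $t=1+\ell(z(y))$. Let $\hat\ell\in V$ represent $\ell$, and let $\eta$ be the orthogonal projection of $J'(u(y))$ onto $Y$. The equation $\partial_zF=0$ and Lemma 4.1 give
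$$J'(u(y))=\eta-\langle\eta,y\rangle\hat\ell,\qquad\nabla\varphi(y)=t\eta.\tag{4.1}$$
Choose $\rho$ so small that, for $\|y\|\le2\rho$, we have $\varphi\ge0$, $\frac12\le t\le2$, and the inequality in (H2) holds at $u(y)$.

*Step 1: $\inf_{\|y\|=\rho}\varphi>0$.* Otherwise Ekeland's principle [7] gives points $y_n$ with $\|y_n\|\to\rho$ and $\nabla\varphi(y_n)\to0$. By (4.1) and (H2), $u(y_n)\to u^*$. Projecting onto $Y$ gives $y_n\to0$, a contradiction.

*Step 2: limit directions of $\nabla g$.* The closed subspace
$$X=\{\psi\in K^\perp:A\psi\perp V,\ A\psi\perp h_\alpha\text{ for }|\alpha|\le r+1\}$$
has finite codimension. Fix $\psi\in X$. For small $\varepsilon>0$, the function $\varphi(y)-\varepsilon\langle A\psi,y\rangle$ is positive on $\|y\|=\rho$ and vanishes at $0$. Ekeland's principle therefore gives $y=y_\varepsilon$ with $\|y\|<\rho$ and
$$t\eta=\nabla\varphi(y)=\varepsilon A\psi+O(\varepsilon^3).\tag{4.2}$$
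Put $u=u(y)$. Then $J'(u)=O(\varepsilon)$, so $\|u-u^*\|^r\le C\varepsilon$. It follows that $y\to0$, $t\to1$ and $J'(u)=\varepsilon A\psi+o(\varepsilon)$.

Write $u=u_x+w$ with $w\in K^\perp$. By (2.2), $w=\varepsilon\psi+o(\varepsilon)$. Since $|x|^{r+1}=o(\varepsilon)$, the definition of $X$ gives
$$\langle A\psi,x+h(x)\rangle=o(\varepsilon),\qquad\langle A\psi,e+Dh(x)e\rangle=o(\varepsilon)\quad(e\in K).\tag{4.3}$$
Consequently
$$t\langle\eta,y\rangle=\langle\eta,u-u^*\rangle=\varepsilon^2\langle A\psi,\psi\rangle+o(\varepsilon^2).$$

Let $\tilde e=e+Dh(x)e$. We compute $\langle J'(u),\tilde e\rangle$ in two ways. By (4.1)–(4.3),
$$\langle J'(u),\tilde e\rangle=-\varepsilon^2\langle A\psi,\psi\rangle\langle\hat\ell,e\rangle+o(\varepsilon^2).$$
On the other hand, expand $J'$ about $u_x$. The linear term $\langle J''(u_x)w,\tilde e\rangle$ vanishes by (2.1), so
$$\langle J'(u),\tilde e\rangle=\langle\nabla g(x),e\rangle+\varepsilon^2\langle T(\psi),e\rangle+o(\varepsilon^2).$$
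Comparing the two expressions gives
$$\nabla g(x)=-\varepsilon^2\Theta(\psi)+o(\varepsilon^2),\qquad\Theta(\psi)=\langle A\psi,\psi\rangle\Pi\hat\ell+T(\psi).$$
Since $x\to0$, the direction of every nonzero $-\Theta(\psi)$ with $\psi\in X$ belongs to $\mathcal D$.

*Step 3: $\Theta(X)$ has nonempty interior.* For $e\in K\setminus\{0\}$, $\langle\Theta(\cdot),e\rangle$ is the quadratic form of the operator $\langle\hat\ell,e\rangle A+\frac12J'''(u^*)[e,\cdot]$. By (H4), this form does not vanish identically on any closed subspace of finite codimension. So the values of $\Theta$ on each such subspace span $K$.

We can therefore choose $\psi_1,\dots,\psi_\nu\in X$ successively so that the $\Theta(\psi_j)$ are linearly independent and the symmetric bilinear map associated with $\Theta$ vanishes on $(\psi_i,\psi_j)$ for $i\ne j$. Then
$$\Theta\Big(\sum_js_j\psi_j\Big)=\sum_js_j^2\,\Theta(\psi_j),$$
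so $\Theta(X)$ contains an open cone. By Lemma 2.3, $u^*$ is persistent. ∎

We apply both theorems to the Dirichlet problem
$$\Delta u+f(\mathbf x,u)=0,\quad u\in H=H_0^1(\Omega),\qquad f(\mathbf x,t)=\sum_{j=0}^na_j(\mathbf x)t^j.\tag{4.4}$$
Here $\Omega\subset\mathbb R^N$ is bounded, open and connected, $a_j\in C(\overline\Omega)$, and $(N-2)n<N+2$. The energy is
$$J(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-\int_0^uf(\mathbf x,t)\,dt\Big)d\mathbf x.$$

**Corollary 4.1.** *Let $u^*$ be an isolated solution of (4.4) such that*
$$f(\cdot,u^*)\not\equiv f_t(\cdot,u^*)u^*,\qquad f_{tt}(\cdot,u^*)\not\equiv0.\tag{4.5}$$
*Then $u^*$ is min-orthogonal if and only if it is persistent. In that case all the conclusions of Theorem 3.1 hold.*

*Condition (4.5) holds for every nonzero solution if $f=f(t)$ has degree at least two, or if $f=a_1(\mathbf x)t+a_3(\mathbf x)t^3$ with $a_3\ne0$ almost everywhere.*

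**Proof.** The functional $J$ is a continuous polynomial on $H$, and $I-A$ is compact. So (H1) holds, and (H2) follows from Remark 2.1. Since
$$\langle Au^*,\psi\rangle=\int_\Omega\big(f(\cdot,u^*)-f_t(\cdot,u^*)u^*\big)\psi,$$
the first condition in (4.5) is (H3).

By elliptic regularity, $u^*$ and every $e\in K$ are bounded and continuous. The operator $J'''(u^*)[e,\cdot]$ is compact, with quadratic form $-\int_\Omega f_{tt}(\cdot,u^*)e\psi^2$. Compactness gives (H4) for $a\ne0$. By unique continuation, a nonzero $e$ vanishes on no open set. Hence $f_{tt}(\cdot,u^*)e$ has a strict sign on some ball. The form is definite on the functions supported in that ball, which gives (H4) for $a=0$. Now apply Theorems 3.1 and 4.1.

For the last assertion, a nonzero solution takes an interval of values, and $f-tf'$ and $f''$ are nonzero polynomials when $\deg f\ge2$. In the cubic case, $f-tf_t=-2a_3t^3$ and $f_{tt}=6a_3t$. ∎

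The corollary includes the cubic Lane–Emden, Schrödinger and Hénon equations for $N\le3$. The next example shows that both alternatives occur for (4.4).

**Example 4.1.** On $\Omega=(0,\pi)^2$, let $u^*=\sin\mathbf x_1\sin\mathbf x_2$ and
$$f(\mathbf x,t)=2u^*+5(t-u^*)+\sum_{j=2}^4b_j(\mathbf x)(t-u^*)^j.$$
Then $u^*$ solves (4.4), $\mu=1$ and $Au^*=-\frac32u^*$. The kernel has an orthonormal basis $e_1,e_2$ proportional to $\sin2\mathbf x_1\sin\mathbf x_2$ and $\sin\mathbf x_1\sin2\mathbf x_2$. The part of $g$ of degree $j+1$ is
$$-\frac1{j+1}\int_\Omega b_j\,(x_1e_1+x_2e_2)^{j+1}$$
plus a form that depends only on the $b_i$ with $i<j$. Since $e_1/e_2$ takes infinitely many values, the monomials of a given degree in $e_1,e_2$ are linearly independent. So the parts of $g$ of degrees $3$, $4$ and $5$ can be prescribed by choosing $b_2,b_3,b_4$ in turn. If the cubic part is nonzero, then $b_2\not\equiv0$ and (4.5) holds.

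(a) Choose $g=x_1^3-3x_1x_2^2+O(|x|^4)$. Then $u^*$ is a monkey saddle with $r=2$, and $\nabla q=3\bar x^2$ in complex notation. Theorem 3.1 gives a support of dimension at most $6$ and two continuous selections, with $\kappa_1=\kappa_2=2$. Along each of them, $u^*$ is a nondegenerate minimum.

(b) Choose $g=x_1^3+x_1x_2^4+O(|x|^6)$. Then
$$\partial_1g=(1+o(1))(3x_1^2+x_2^4),\qquad\partial_2g=o(3x_1^2+x_2^4).$$
So $u^*$ is isolated and $\mathcal D=\{e_1\}$. This saddle point is not min-orthogonal for any finite dimensional support.

**Remark 4.1.** The rank condition in (H4) cannot be dropped. Take $K=\mathbb R^2$, $0\ne u^*\perp K$, and $J(u^*+x+w)=x_1^3+x_1x_2^4+\frac12\|w\|^2$ for $w\perp K$. Then $u^*$ is not persistent. It is min-orthogonal with $L=K$ and $p(v)=\langle u^*,v\rangle v$.

## 5 Convergence of the Local Min-Orthogonal Algorithm

Let $L$ be the support constructed in Theorem 3.1. In practice it can be known only approximately. We therefore allow any support $L'=UL$, where $U$ is a bounded operator with
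$$Uu^*=u^*,\qquad\|U-I\|\le\varepsilon.$$
Every subspace obtained by moving a fixed basis of $L$ by at most $c\varepsilon$ has this form. Let $P'$ be the corresponding $L'$-$\perp$ mapping, and let $\bar v$ be the normalized projection of $u^*$ onto $L'^\perp$. The following is the iteration of [15], with its inner problems solved exactly in a neighborhood $\mathcal U$ of $u^*$.

**The Local Min-Orthogonal Algorithm**

**Step 1:** Choose $\lambda>0$, $v^0\in S_{L'^\perp}$ and $u^0\in P'(v^0)\cap\mathcal U$. Set $k=0$.

**Step 2:** Put $t_k=\langle u^k,v^k\rangle$ and $d^k=-J'(u^k)$. Stop if $d^k=0$.

**Step 3:** Run upward through the integers $j\ge0$ with $2^j>\|d^k\|$. For $s=\lambda2^{-j}$, form the trial direction $v^k(s)=(v^k+sd^k)/\|v^k+sd^k\|$ and find any $u^k(s)\in P'(v^k(s))\cap\mathcal U$. Accept the first $s$ for which
$$J(u^k(s))-J(u^k)\le-\tfrac12t_k\|d^k\|\,\|v^k(s)-v^k\|.$$

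**Step 4:** Set $v^{k+1}=v^k(s)$ and $u^{k+1}=u^k(s)$, increase $k$ by one, and return to Step 2.

The inner solver may change from one selection to another at every call.

**Theorem 5.1.** *Under the assumptions of Theorem 3.1, fix $\lambda>0$. There are a neighborhood $\mathcal U$ of $u^*$ and constants $C>0$ and $\gamma\in(0,1)$ such that the following holds whenever $\varepsilon\ge0$ and $\|v^0-\bar v\|$ are small enough. As long as $v^0$ and all trial directions are at distance at least $C\sqrt\varepsilon$ from $\bar v$, the algorithm is well defined and*
$$\|v^k-\bar v\|\le C\gamma^k\|v^0-\bar v\|,\qquad\|u^k-u^*\|\le C\|v^k-\bar v\|^{2/r}.$$
*In particular, for $L'=L$ the iterates reach $u^*$ or converge to it R-linearly. For $\varepsilon>0$, a direction within $C\sqrt\varepsilon$ of $\bar v$ is produced in $O(\log(1/\varepsilon))$ iterations.*

**Proof.** Repeat the reduction in the proof of Theorem 3.1 with $U\Phi$ in place of $\Phi$. The chart of $S_{L'^\perp}$ is now given by the normalized projection $v$ of $u^*+Uy$. The resulting function $G^U$ is jointly $C^3$ in $(x,y,U)$. Hence $G^U-G$ has second derivatives of size $O(\varepsilon)$. It vanishes at the origin together with its first derivative, because $u^*$ is critical.

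So (3.4) remains valid for $G^U$ when $\|y\|^2\ge\varepsilon$, with uniform constants. For such small $y\ne0$, Lemma 2.2 gives exactly $m$ nondegenerate inner solutions near $u^*$. They have the form $x=\xi_i(b)$ with $|b|\le C\|y\|^2$ and $|x|^r\le C\|y\|^2$. This proves that the inner problems are solvable, and it gives the second estimate. If $\varepsilon=0$ and $y=0$, the only inner solution is $u^*$.

By (2.4),
$$q(\xi_i(b))=\int_0^1\langle sb,D\xi_i(sb)b\rangle\,ds=O(|b|^{1+\theta}).$$
Together with (3.3), this shows that at every inner solution
$$G^U=\tfrac12\langle Ay,y\rangle+o(\|y\|^2),\qquad\partial_yG^U=\langle Ay,\cdot\rangle+o(\|y\|),$$
uniformly for $\varepsilon\le\|y\|^2$.

Define $\phi(v)=\frac12\langle Ay,y\rangle$ through the chart. This function is smooth and has a nondegenerate minimum at $\bar v$, uniformly in $U$. Let $u$ be an inner solution over $v\ne\bar v$, and put $t=\langle u,v\rangle$, $d=-J'(u)$ and $a=\|v-\bar v\|$. Along the differentiable local selection through $u$, the gradient of the energy on the sphere is $tJ'(u)$, because $J'(u)\perp\{L',v\}$. Therefore
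$$J(u)=\phi(v)+o(a^2),\qquad td=-\nabla\phi(v)+o(a).\tag{5.1}$$
Here $t$ is bounded and $t\ge t_*>0$. So both $J(u)$ and $\|d\|^2$ are comparable to $a^2$.

For $0<s\le\lambda$ and small $a$, we have $\frac12s\|d\|\le\|v(s)-v\|\le s\|d\|$, since $d\perp v$. In particular $\|v(s)-\bar v\|\le Ca$. Apply (5.1) at $v$ and at $v(s)$, and use Taylor's formula for $\phi$. For any choice of the inner solution $u(s)$,
$$J(u(s))-J(u)\le-\big(st-C_2s^2-o(1)\big)\|d\|^2\qquad(a\to0).$$
Fix $s_*=\lambda2^{-j_*}$ with $C_2s_*\le t_*/4$. For small $a$, the step $s_*$ passes the test in Step 3. So the accepted step is at least $s_*$, and
$$J(u^{k+1})\le J(u^k)-\tfrac14t_*s_*\|d^k\|^2\le\gamma^2J(u^k)$$
for a fixed $\gamma<1$. Since $J(u^k)$ is comparable to $\|v^k-\bar v\|^2$, induction keeps the iterates in the neighborhood where these estimates hold and gives the first estimate. ∎
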